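\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Xb}{X_{\rm bin}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tn}[1]{\|#1\|_{\ell_2}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\supp}{supp}

\title{Learning Feature Nonlinearities at the Optimal Rate\\ with Logarithmically Many Samples per Bin}
\author{Claude}
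\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Binned regression fits a sparse additive model by one-hot encoding the quantiles of each feature. Oymak, Mahdavi and Chen proved that projected gradient descent solves this problem at a linear rate when the number of bins per feature is bounded. For bins of equal size, their theorem needs a sample size quadratic in the sparsity and gives no noise reduction. We remove all three limitations. Consider $p$ independent features with $b$ bins each, of which $s$ are active and have $k$ breakpoints, and put $d=s\log(ep/s)+sk\log(eb/k)$. We give a clipped version of the iteration that converges linearly from $n\gtrsim d+b\log(pb)$ samples and reduces the noise by a factor of order $\sqrt{d/n}$. For $k\ge2$ no estimator has a better factor, and the sample size is optimal over a wide range of parameters. A change of algorithm is needed: for bounded $k\ge 2$, the original iteration converges above, and can diverge below, a threshold of order $bd/\log b$. Our guarantee holds even where the restricted eigenvalue of the binned matrix tends to zero.
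\end{abstract}

\section{Introduction}

Additive models lie between sparse linear regression and tree ensembles. They let the response depend nonlinearly on each feature, and each dependence can still be read from a single plot. For a data matrix $X\in\R^{n\times p}$ they take the form
\begin{equation}\label{additive}
y_i=\sum_{j\le p}f_j(X_{ij})+z_i .
\end{equation}
Oymak, Mahdavi and Chen \cite{OMC} cut each feature into at most $b$ quantile bins and look for $s$ active functions $f_j$ with $k$ breakpoints each. Their algorithm, Regularized Binned Regression (RBR), is projected gradient descent on the one-hot encoded data. Their main theorem gives linear convergence from about $sk\log N$ samples, where $N$ is the total number of bins.

That theorem assumes $b=O(1)$. Then $k=O(1)$ as well, so the bound cannot show any gain from having few breakpoints. It also needs random bin sizes. With the usual equal sizes, it requires $n\gtrsim s^2b\log N$ and leaves an error of $2\tn z$. We therefore ask: \emph{can the nonlinearities be learned on a fine grid of quantiles, with a sample size and an error governed by the number of breakpoints?}

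\medskip\noindent{\bf Contributions.} We show that they can, as soon as every bin holds $C\log N$ samples. The relevant complexity is
\begin{equation}\label{defd}
d=s\log(ep/s)+sk\log(eb/k),\qquad\text{which obeys}\quad 2+\log N\le d\le Csk\log N .
\end{equation}
The table lists the sample size and the factor multiplying $\tn z$ in the error, up to constants.
\begin{center}
\begin{tabular}{lllll}
\toprule
&Binning&Bins&Samples&Noise factor\\
\midrule
RBR \cite{OMC}&binomial&$b=O(1)$&$sk\log N$&$\sqrt{sk\log N/n}$\\
RBR \cite{OMC}&regular&$b=O(1)$&$s^2b\log N$&$1$\\
RBR, Theorem \ref{rbr}&regular&any $b$&$bd/\log b$&$\sqrt{bd/(n\log b)}$\\
Algorithm 1, Theorem \ref{main}&both&any $b$&$d+b\log N$&$\sqrt{d/n}$\\
\bottomrule
\end{tabular}
\end{center}
For example, if $p=n$ and $k=2$, then $s$ and $b$ may both be of order $n/\log n$. At that resolution RBR can diverge once $s$ exceeds a multiple of $\log n$. We also prove a lower bound for all estimators, which accounts for the noise factor and for both terms of the sample size.

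\subsection{Related work}
Minimax rates for sparse additive models over kernel classes are given in \cite{RWY}, and piecewise-constant components are fitted by convex penalties in \cite{PWS,TZ}. Those rates concern smoothness balls, and the fast random-design rate in \cite[Proposition 1]{TZ} requires $s=o(\sqrt n)$. Binarsity \cite{ABGG} uses the same encoding as \cite{OMC}. Its oracle inequality counts breakpoints, but it assumes a restricted eigenvalue condition. For independent rows, the sharp subgaussian theory of \cite{JLPY} gives a restricted isometry from about $bd$ samples. Robust thresholding methods such as \cite{ZZZW} bound a moment of the design of order larger than two, and here every such moment grows like a power of $b$.

Several of our ingredients are borrowed. Clipping residuals is due to Huber \cite{Hub}. Median updates, and their analysis by expansion, come from sparse recovery \cite{BIR,BBC}. The bounds there count nonzero coefficients, of which we may have $sb\gg n$. Iterating on one part of the data and finishing on another is also done in \cite{ZZZW}. We handle dependent rows with the permanent inequality of Carlen, Lieb and Loss \cite{CLL}, which Eberhard \cite{Eb} has used for concentration. The new step is to treat the gradient and the medians together, as one contraction in Huber loss whose constants do not depend on $b$.

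\medskip\noindent{\bf Notation.} Feature $j$ has $b_j\ge2$ bins, $b=\max_jb_j$ and $N=\sum_jb_j$. We assume $1\le s\le p$ and $1\le k<b$. In \cite{OMC}, $s,k,N$ are called $s_G,s_L,p_{\rm bin}$. The letters $c,C$ denote positive absolute constants, $\|\cdot\|_{\ell_q}$ is the unnormalized norm, and $\Pc_\Cc$ returns a nearest point of $\Cc$. For $\lambda>0$, the clipping map, the soft threshold and the Huber function are
\[
\psi_\lambda(x)=\max\{-\lambda,\min\{x,\lambda\}\},\qquad \phi_\lambda(x)=x-\psi_\lambda(x),\qquad H_\lambda(x)=\int_0^x\psi_\lambda .
\]
They act entrywise, and we omit the subscript when $\lambda=1$. For $x>0$, $\lceil x\rceil_2$ is the least element of $2^{\mathbb Z}$ that is at least $x$, and $\lceil0\rceil_2=0$.

\section{Clipped Binned Regression}\label{sec:alg}

{\bf Feature binning.} Let $\Omega_j$ be the ordered set of bins of feature $j$, and let $\Omega$ be the disjoint union of these sets. Write $x_{ij}\in\Omega_j$ for the bin containing $X_{ij}$. The matrix $\Xb\in\R^{n\times N}$ has the entry $\sqrt{b_j/n}$ at each position $(i,x_{ij})$ and is zero elsewhere. We view vectors in $\R^N$ as functions on $\Omega$, with blocks $f^j=f|_{\Omega_j}$.

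\medskip\noindent{\bf Sparsity and smoothness.} A block has at most $k$ breakpoints if it is constant on each interval of a partition into at most $k+1$ intervals. Our statements and proofs also cover the piecewise-linear model, where the block is affine in the bin index on each interval. Let $\Fc$ be the set of functions with at most $s$ nonconstant blocks, each with at most $k$ breakpoints. The constraint set of \cite{OMC} is $\Cc=\{\beta\in\Fc:\one^\top\beta^j=0\text{ for all }j\}$, and RBR is the iteration
\begin{equation}\label{pgd}
\beta_0=0,\qquad\beta_{t+1}=\Pc_\Cc\big(\beta_t+\Xb^\top(y-\Xb\beta_t)\big).
\end{equation}

\medskip\noindent{\bf Means and medians over bins.} Fix a set of $\nu$ rows. Let $B_\omega$ be those that lie in bin $\omega$, and put $\mu(\omega)=|B_\omega|/\nu$, so that $\mu$ is a probability measure on each $\Omega_j$. For $f\in\R^\Omega$ and $r\in\R^\nu$ define
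\[
(Af)_i=\sum_jf(x_{ij}),\qquad (A^*r)(\omega)=\frac1{|B_\omega|}\sum_{i\in B_\omega}r_i,\qquad \Phi_\lambda(f)=\int H_\lambda(f)\,d\mu .
\]
Let $(\med r)(\omega)$ be the lower median of $(r_i)_{i\in B_\omega}$. Let $f^\circ$ be $f$ with the $\mu$-mean of each block subtracted, and call $f$ \emph{centered} if $f=f^\circ$. The symbols $\|\cdot\|_q$ and $\ip{\cdot,\cdot}$ refer to $\mu$ on $\Omega$ and to the uniform probability measure on the rows. Thus $\ip{A^*r,f}=\ip{r,Af}$ and $\|Af\|_1\le\|f\|_1$.

RBR adds to each bin the mean residual of its rows. One large residual then moves a bin in every feature, and the $s$ features that survive the projection together overshoot it. Algorithm 1 takes means of clipped residuals. It allows a large move only when the median of the bin is large.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
{\bf Algorithm 1: Clipped Binned Regression.} Input: $s,k$ and an iteration count $\tau$. The number $K$ is an absolute constant.
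\begin{enumerate}
\item Let $I_1$ be the first $\lceil n/2\rceil$ rows and $I_2$ the rest. Unprimed operators refer to $I_1$ and primed ones to $I_2$. Return $0$ if $y=0$ or if some bin misses $I_1$ or $I_2$.
\item Let $\bar y$ be $y_{I_1}$ minus its mean. Set $f_0=0$ and $\lambda_{-1}=\lceil\tn y/\sqrt d\,\rceil_2$.
\item For $t=0,\dots,\tau-1$:
\begin{align*}
r&=\bar y-Af_t,\qquad\lambda_t=\max\{\lambda_{t-1}/2,\ \lceil K\|r\|_1\rceil_2\},\\
u&=f_t+A^*\psi_{\lambda_t}(r)+\phi_{\lambda_t}(\med r),\\
f_{t+1}&=g^\circ,\quad\text{where $g$ minimizes $\Phi_{60\lambda_t}(u-g)$ over $\Fc$.}
\end{align*}
\item Let $r'$ be $y_{I_2}-A'f_\tau$ minus its mean. Set $\lambda'=\max\{\lambda_{\tau-1},K\|r'\|_1\}$ and $u=f_\tau+\phi_{\lambda'}(\med' r')$.
\item Return $\hat\beta=\Pc_\Cc\big((\sqrt{n/b_j}\,u^j)_{j\le p}\big)$.
\end{enumerate}
\end{minipage}}
\end{center}

\section{Main results}
We first bound the error of Algorithm 1. We then compare it with the best possible estimator and with RBR.

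\subsection{Convergence analysis and statistical guarantees}
The binning schemes and the data model are those of \cite{OMC}.

\begin{definition}[Binning schemes]\label{schemes}
The samples are sorted by feature $j$ and cut into $b_j$ consecutive bins. In \emph{regular binning}, $b_j$ divides $n$ and every bin has size $n/b_j$. In \emph{binomial binning}, the sizes are multinomial with equal probabilities, independently across features and of $X$.
\end{definition}

\begin{assumption}\label{ass}
The entries of $X$ are independent, and those in one column have a common continuous law. The response is $y=\Xb\beta+z$, where $\beta\in\Cc$ and $z\in\R^n$ are fixed.
\end{assumption}

This assumption is in force throughout. Noise independent of the design is covered by conditioning.

\begin{theorem}\label{main}
There are absolute constants $K,C$ such that the following holds for both binning schemes. Suppose $n\le e^N$ and
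\begin{equation}\label{samples}
n\ge C(d+b\log N).
\end{equation}
Then, for each $\tau\ge1$, with probability at least $1-N^{-10}$ the output of Algorithm 1 obeys
\begin{equation}\label{error}
\tn{\hat\beta-\beta}\le C2^{-\tau}\tn y+C\frac{\sqrt d}{n}\|z\|_{\ell_1}\le C2^{-\tau}\tn y+C\sqrt{\frac dn}\,\tn z .
\end{equation}
\end{theorem}

The proof occupies Appendices \ref{app:proj}--\ref{app:main}. In outline, we maintain that the current error $v$ satisfies $\Phi(v/\lambda_t)\lesssim d/n$. The clipped gradient then estimates $\psi_{\lambda_t}(v)$, with an error that correlates weakly with every function having few breakpoints. The medians estimate the remaining part $\phi_{\lambda_t}(v)$, with an error that is small in $L^1(\mu)$. Projection in Huber loss is stable under both kinds of error, so $\lambda_t$ can be halved until it reaches the noise level. A few tall, narrow errors may survive, and step 4 removes them.

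\begin{itemize}
\item The sample size does not depend on $\tau$. Without noise, it suffices for any target accuracy.
\item The algorithm needs no bound on $\beta$ or $z$. By the first inequality in \eqref{error}, random noise needs only a first moment.
\item The condition $n\le e^N$ enters one union bound. It can be dropped by adding $\log\log n$ to $d$.
\end{itemize}

\begin{theorem}[Lower bound]\label{lower}
Use regular binning with all $b_j=b$, and let $k\ge2$. Suppose that an estimator satisfies $\Pro(\tn{\hat\beta-\beta}\le\eta\tn z)\ge19/20$ for every fixed $\beta\in\Cc$ and $z\in\R^n$. Then
\[
\eta^2\ge c\,\frac dn\,\exp\Big(\frac{c\,bL}{n}\Big),\qquad\text{where}\quad L=\frac d{sk}=\log\frac{eb}k+\frac1k\log\frac{ep}s .
\]
\end{theorem}

So the factor $\sqrt{d/n}$ in \eqref{error} cannot be improved. Moreover, $\eta\le1$ requires $n\gtrsim d$, and $\eta\lesssim\sqrt{d/n}$ requires $n\gtrsim bL$. Hence \eqref{samples} is optimal whenever $L\asymp\log N$. For fixed $\alpha>0$, this is the case if $k$ is bounded and $s\le N^{1-\alpha}$. It is also the case if $k\le b^{1-\alpha}$ and $p\le b^{1/\alpha}$.

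\begin{theorem}[The threshold of RBR]\label{rbr}
Use regular binning and the iteration \eqref{pgd}.
\begin{enumerate}
\item[(a)] If $n\ge n_0:=Cbd/\log b$, then with probability at least $1-N^{-10}$, for all $\tau$,
\[
\tn{\beta_\tau-\beta}\le(n_0/n)^{\tau/2}\tn\beta+\sqrt{n_0/n}\,\tn z .
\]
\item[(b)] Let all $b_j=b$, $k\ge2$ and $s\ge28$, and suppose $n\le\frac{bs}{14}\max\{1,\frac{\log(p/2s)}{\log 2b}\}$. Then for $\beta=0$ and some fixed $z\ne0$, with probability at least $1-e^{-s/4}$ we have $\tn{\beta_\tau}\ge2^\tau\tn z$ for all $\tau\ge1$.
\end{enumerate}
\end{theorem}

For bounded $b$, part (a) gives regular binning the error bound that \cite{OMC} obtains only for binomial binning, with $n_0\asymp s\log(ep/s)$. For bounded $k$, the two thresholds agree up to a constant. Thus the costs of resolution and of sparsity multiply for RBR, whereas they add for Algorithm 1.

\subsection{Runtime analysis}
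The residuals, means and medians of one iteration cost $O(np)$ operations. The Huber projection separates over features. For each feature we compute the best constant fit and the best fit with $k$ breakpoints, and we keep the $s$ features with the largest gain. The second fit is found exactly by dynamic programming \cite{Bel}, with $O(kb^2)$ operations and one convex fit for each of $O(b^2)$ intervals. In the piecewise-constant model an interval is fitted by sorting, so an iteration costs $O(np+pb^3\log b)$. In the piecewise-linear model each interval fit is a convex quadratic program. Step 5 is computed in the same way with squared loss. Reducing the first term of \eqref{error} to $\epsilon\tn y$ takes $O(\log(1/\epsilon))$ iterations.

\section{Connection to sparse embedding matrices}
Under regular binning with all $b_j=b$, each column of $\Xb$ has $m=n/b$ nonzero entries. Very sparse matrices are known to violate the upper restricted isometry bound \cite{Cha}, and this is the cause of Theorem \ref{rbr}(b). The lower bound fails as well. We show this by adapting the tree vectors of \cite{GMM}.

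\begin{proposition}\label{nore}
In this setting, if $k\ge2$ and $s>m$, then
\[
\E\min_{0\ne v\in\Cc}\frac{\tn{\Xb v}^2}{\tn v^2}\le\frac{8m}{\lfloor(s-1)/m\rfloor}.
\]
\end{proposition}

In the example of the introduction the right side is $O(\log^3n/n)$. Theorem \ref{main} therefore holds beyond the reach of arguments that need a constant restricted eigenvalue on $\Cc$. The choice $\beta=v$, $z=-\Xb v$ also shows that no estimator can satisfy \eqref{error} there if the signal and the noise may be chosen after seeing the design.

\section{Conclusions}
With independent features, binned regression attains the optimal error, at a linear rate of convergence, once $n\gtrsim d$ and each bin holds $C\log N$ samples. Two questions remain open.
\begin{itemize}
\item {\bf Smaller bins.} When $L\ll\log N$, our bounds leave a gap between $L$ and $\log N$ samples per bin.
\item {\bf Dependent features.} Independence is used both for the bias of the clipped gradient and for expansion. We do not know how far it can be relaxed.
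\end{itemize}

\appendix

\section{Projection in Huber loss}\label{app:proj}
The Huber function is even and convex, and satisfies
\begin{equation}\label{huber}
H=\tfrac12\psi^2+|\phi|,\qquad H(tx)\le t^2H(x)\ \ (t\ge1),\qquad |ax|\le H_\lambda(x)+\tfrac12a^2\ \ (|a|\le\lambda).
\end{equation}
It follows that $H(x+x')\le2H(x)+2H(x')$. With Jensen's inequality this gives $\Phi(f^\circ)\le4\Phi(f)$. Call $\mu$ \emph{balanced} if $1/(2b_j)\le\mu(\omega)\le3/(2b_j)$ for all $j$ and all $\omega\in\Omega_j$.

Let $\Dc$ be the set of centered functions with at most $3s$ nonzero blocks, each with at most $9k$ breakpoints. Since $\sum_{i\le lk}\binom bi\le(eb/k)^{lk}$ for integers $l\ge 1$, and similarly for the choice of blocks, $\Dc$ is a union of at most $e^{27d}$ subspaces of dimension at most $60d$. Clipping cuts an affine piece into at most three pieces. Hence, if $v$ is a difference of two centered elements of $\Fc$, then $v\in\Dc$ and $\psi_\gamma(v)^\circ\in\Dc$ for all $\gamma>0$.

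\begin{lemma}\label{proj}
Let $\mu$ be balanced and let $f_*\in\Fc$ be centered. Let $u=f_*+u_0+\zeta+h$, where $u_0$ is constant on each block, $\zeta$ is centered and $\|\zeta\|_\infty\le4$. Put $\rho=\sup\{\ip{\zeta,w}:w\in\Dc,\ \|w\|_2\le1\}$. If $g$ minimizes $\Phi_{60}(u-g)$ over $\Fc$, then
\[
\Phi(f_*-g^\circ)\le8\rho^2+960\|h\|_1 .
\]
\end{lemma}
\begin{proof}
Put $\Delta=g-f_*-u_0$. Since $f_*+u_0\in\Fc$ and $H_{60}$ is $60$-Lipschitz, $\Phi_{60}(\zeta-\Delta)\le\Phi_{60}(\zeta)+120\|h\|_1$. For $|a|\le4$, comparing second derivatives in $x$ gives $H_{60}(a-x)\ge H_{60}(a)-ax+H_{56}(x)$. Therefore
\[
\Phi_{56}(\Delta)\le\ip{\zeta,\Delta}+120\|h\|_1 .
\]
Consider the functions that are constant on each block where both $f_*$ and $g$ are constant, and constant (respectively affine) on each interval of the common refinement of their partitions in the other blocks. Let $\Pi$ be the orthogonal projection onto this space in $L^2(\mu)$. The space contains $\Delta$ and all blockwise constants. So $\Pi\zeta$ is centered and lies in $\Dc$, whence $\|\Pi\zeta\|_2\le\rho$.

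We also have $\|\Pi\zeta\|_\infty\le28$. Indeed, on an interval of $l\ge2$ bins each normalized weight is at least $1/(3l)$. The bin index thus has variance at least $(l-1)^2/36$, and its standardized version is bounded by $6$. The constant and linear parts of $\Pi\zeta$ are then bounded by $4$ and $24$.

Now \eqref{huber} with $a=2\Pi\zeta$ gives $\ip{\zeta,\Delta}=\ip{\Pi\zeta,\Delta}\le\frac12\Phi_{56}(\Delta)+\rho^2$. Hence $\Phi_{56}(\Delta)\le2\rho^2+240\|h\|_1$. Finally, $\Delta^\circ=g^\circ-f_*$ and $\Phi(\Delta^\circ)\le4\Phi_{56}(\Delta)$.
\end{proof}

\section{Proof of Theorem \ref{main}: properties of random binned designs}\label{app:design}
A \emph{shuffled design} has $\nu$ rows and independent columns, where column $j$ is a uniformly random ordering of a fixed multiset of elements of $\Omega_j$. In this appendix and the next we work with such a design, and we put
\[
m=\min_\omega|B_\omega|,\qquad\delta=\sqrt{d/\nu}.
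\]
We assume that $m\ge1$ and that $\delta$ is below a small absolute constant. Each row $x_i$ has the law of $\xi=(\xi_1,\dots,\xi_p)$, where the $\xi_j\sim\mu|_{\Omega_j}$ are independent. Write $S_f=\sum_jf(\xi_j)$. When a function of $\xi$ is evaluated at $x_i$, $S_f$ becomes $(Af)_i$.

\begin{lemma}\label{chernoff}
For any real functions $G_1,\dots,G_\nu$ and any $t>0$,
\[
\Pro\Big(\sum_iG_i(x_i)\ge\sum_i\log\E e^{G_i(\xi)}+2t\Big)\le e^{-t}.
\]
\end{lemma}
\begin{proof}
Theorem 1.1 of \cite{CLL}, in the form (1.4) given there, states that for a uniform permutation $\pi$ of $[\nu]$ and nonnegative functions $F_i$ on $[\nu]$,
\[
\E\prod_iF_i(\pi(i))\le\prod_i\Big(\frac1\nu\sum_aF_i(a)^2\Big)^{1/2}.
\]
For functions $F_i$ of a whole row, apply this to one column with the others fixed. This replaces each $F_i$ by its $L^2$ norm in that coordinate. After $p$ steps we have $\E\prod_iF_i(x_i)\le\prod_i(\E F_i(\xi)^2)^{1/2}$. Take $F_i=e^{G_i/2}$ and use Markov's inequality.
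\end{proof}

By \eqref{huber}, a centered function $v$ splits as
\begin{equation}\label{split}
v=g+h,\quad g=\psi(v)^\circ,\quad h=\phi(v)^\circ,\qquad \|g\|_\infty\le2,\quad\|g\|_2^2\le2\Phi(v),\quad\|h\|_1\le2\Phi(v).
\end{equation}
Apply this to $v$ with block $j$ set to zero. If $\Phi(v)\le1$, we obtain
\begin{equation}\label{first}
\E|S_v-v(\xi_j)|\le\sqrt{2\Phi(v)}+2\Phi(v)\le4\sqrt{\Phi(v)} .
\end{equation}
Since $e^x\le1+x+2x^2$ for $|x|\le2$, every centered $g$ with $\|g\|_\infty\le2$ and $\|g\|_2^2\le1/2$ satisfies
\begin{equation}\label{cosh}
\E\cosh S_g\le e^{2\|g\|_2^2}\le1+4\|g\|_2^2 .
\end{equation}
We use two standard consequences of the volume bound for a norm with unit ball $\mathcal K$ in dimension $l$. Every subset of $R\mathcal K$ contains a $1$-net of itself of size at most $(1+2R)^l$. Also, $\mathcal K$ lies in the convex hull of at most $5^l$ points of $2\mathcal K$, namely twice a $\frac12$-net. So a convex function can be bounded on the unit balls of all the subspaces of $\Dc$ by checking $e^{Cd}$ points of the doubled balls.

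\begin{lemma}\label{upper}
With probability at least $1-e^{-20d}$, every $v\in\Dc$ with $\Phi(v)\le\delta^2$ satisfies $\|H(Av)\|_1\le C\delta^2$. On this event, for all $v\in\Dc$,
\begin{align}
|\ip{r,Av}|&\le C\delta^2+\tfrac12\|r\|_2^2&&\text{if }\Phi(v)\le\delta^2\text{ and }\|r\|_\infty\le1,\label{dual}\\
\|Av\|_1&\le CR\delta&&\text{if }\Phi(v)\le R\delta^2\text{ and }R\ge1.\label{l1}
\end{align}
\end{lemma}
\begin{proof}
In each subspace, $\{\Phi\le\delta^2\}$ is the unit ball of a norm. By convexity it suffices to check $e^{Cd}$ fixed functions with $\Phi(v)\le4\delta^2$. Split such a function as in \eqref{split}. Then $\|H(Av)\|_1\le\|H(Ag)\|_1+8\delta^2$. We have $e^{H/2}\le\cosh$, because $\psi(x)/2\le\tanh x$ for $x\ge0$. So \eqref{cosh} gives $\log\E e^{H(S_g)/2}\le32\delta^2$. Lemma \ref{chernoff} with $t=Cd$ and a union bound prove the first claim. Then \eqref{dual} follows from \eqref{huber}. For \eqref{l1}, apply \eqref{dual} to $v/R$ with $r=\delta\operatorname{sign}(Av)$.
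\end{proof}

\begin{lemma}\label{quarter}
Fix $z\in\R^\nu$, a centered $v$ with $\Phi(v)\le1$, and $\alpha>0$ with $\|z\|_1+4\sqrt{\Phi(v)}\le\alpha/16$. With probability at least $1-Ne^{-m/16}$, for every bin $\omega$, fewer than a quarter of the rows $i\in B_\omega$ have $|z_i+(Av)_i-v(\omega)|>\alpha$.
\end{lemma}
\begin{proof}
For $\omega\in\Omega_j$ let $G_i=\one\{\xi_j=\omega,\ |z_i+S_v-v(\xi_j)|>\alpha\}$. The two conditions are independent. By \eqref{first} and Markov's inequality, $\sum_i\E G_i\le|B_\omega|/16$, and so $\sum_i\log\E e^{G_i}\le|B_\omega|/8$. Apply Lemma \ref{chernoff} with $t=|B_\omega|/16$.
\end{proof}

For $a\ge0$ on $\Omega$, define the \emph{excess} of row $i$ by $\ex_i(a)=\sum_ja(x_{ij})-\max_ja(x_{ij})$.

\begin{lemma}[Expansion]\label{expand}
Let $0<\epsilon\le1$ and $m\ge100\epsilon^{-1}\log N$. With probability at least $1-N^{-20}$, every $a\ge0$ with $\mu(\supp a)\le\epsilon/6$ satisfies $\|\ex(a)\|_1\le\epsilon\|a\|_1$.
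\end{lemma}
\begin{proof}
Since $\ex_i(a)=\int_0^\infty\ex_i(\one\{a>x\})\,dx$, it suffices to treat $a=\one_U$ with $U\neq\emptyset$. The excess is then given by $G=(S_a-1)_+$. For integers $l\ge0$ we have $e^{(l-1)_+}\le e^l-(e-1)l$. Therefore
\[
\E e^G\le e^{(e-1)\mu(U)}-(e-1)\mu(U)\le1+3\mu(U)^2\le1+\epsilon\mu(U)/2 .
\]
Apply Lemma \ref{chernoff} with $t=\epsilon\nu\mu(U)/4\ge25|U|\log N$. The failure probabilities sum to at most $\sum_{l\ge1}N^{-24l}\le N^{-20}$.
\end{proof}

\begin{lemma}\label{overflow}
For every $M\ge1$ and $0<\alpha\le1$ there is $\gamma=\gamma(M,\alpha)\in(0,\alpha/64]$ with the following property. If $\delta$ is small enough in terms of $M$ and $\alpha$, then with probability at least $1-e^{-20d}$,
\[
\|(|Ag|-\alpha/8)_+\|_1\le C\delta^2\quad\text{for all $g\in\Dc$ with $\|g\|_\infty\le2\gamma$ and $\|g\|_2^2\le2M\delta^2$.}
\]
The constant $C$ does not depend on $M$ or $\alpha$.
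\end{lemma}
\begin{proof}
By convexity it suffices to check $e^{Cd}$ fixed functions with $\|g\|_\infty\le4\gamma$ and $\|g\|_2^2\le8M\delta^2$. Put $\theta=1/(2\gamma)\ge32/\alpha$. For $x\ge\alpha/8$,
\[
e^{x-\alpha/8}\le e^{\theta(x-\alpha/8)}\le4e^{-\theta\alpha/8}(\cosh\theta x-1).
\]
Let $G=(|S_g|-\alpha/8)_+$. For small $\delta$ we may apply \eqref{cosh} to $\theta g$, and we get $\E e^G\le1+128M\theta^2e^{-\theta\alpha/8}\delta^2$. Choose $\gamma$ so that this is at most $1+\delta^2$, and apply Lemma \ref{chernoff} with $t=Cd$.
\end{proof}

\begin{lemma}\label{init}
For a fixed centered $f$ and fixed $z\in\R^\nu$, we have $\|Af+z\|_2^2\ge\|f\|_2^2/8$ with probability at least $1-e^{-m/64}$.
\end{lemma}
\begin{proof}
Normalize $\|f\|_2=1$. Then $\|f\|_\infty^2\le\nu/m$, so $\E S_f^4\le3+\nu/m$. If $S'$ is an independent copy of $S_f$, then $\E(S_f-S')^2=2$ and $\E(S_f-S')^4\le14\nu/m$. With $\theta=m/(4\nu)$,
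\[
\big(\E e^{-\theta(S_f+z_i)^2}\big)^2\le\E e^{-\theta(S_f-S')^2/2}\le1-\theta+\frac{14\nu\theta^2}{8m}\le e^{-\theta/2}.
\]
Apply Lemma \ref{chernoff} with $G_i=-\theta(S_f+z_i)^2$ and $t=\theta\nu/16$.
\end{proof}

\section{Proof of Theorem \ref{main}: analysis of one iteration}\label{app:step}
Let $M\ge16$. Put $\alpha=1/M$, take $\gamma$ from Lemma \ref{overflow}, and put $\epsilon=\gamma/M$. We assume that $\delta$ and $(\log N)/m$ are small enough in terms of $M$. In this appendix the constants $C$ do not depend on $M$. Let $\mathcal E$ be the intersection of the events in Lemmas \ref{upper}, \ref{expand} and \ref{overflow}.

\subsection{The clipped gradient}
\begin{lemma}\label{gradient}
Fix $z$ with $\|z\|_1\le1/M$. On $\mathcal E$, outside an event of probability at most $e^{-20d}$,
\begin{equation}\label{grad}
\ip{\psi(Av+z),Aw}-\ip{\psi(v),w}\le C\delta^2\log M
\end{equation}
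for all $v,w\in\Dc$ with $\Phi(v)\le M\delta^2$ and $\|w\|_2\le\delta$.
\end{lemma}
\begin{proof}
\emph{Reduction to finitely many pairs.} We have $\{\Phi\le M\delta^2\}\subset M\{\Phi\le\delta^2\}$. So there is a set of $e^{Cd\log M}$ admissible functions $v'$ such that each admissible $v$ has $v-v'\in\Dc$ and $\Phi(v-v')\le\delta^2$ for one of them. Put $r=\frac12(\psi(Av+z)-\psi(Av'+z))$. Since $|\psi(x)-\psi(x')|\le2|\psi(x-x')|$, Lemma \ref{upper} gives $\|r\|_2^2\le2\|H(A(v-v'))\|_1\le C\delta^2$. Likewise $\|\psi(v)-\psi(v')\|_2\le C\delta$. By \eqref{dual}, replacing $v$ by $v'$ changes the left side of \eqref{grad} by at most $C\delta^2$. That side is linear in $w$. It thus suffices to treat $e^{Cd\log M}$ fixed pairs with $\Phi(v)\le M\delta^2$ and $\|w\|_2\le2\delta$.

\emph{Fluctuation.} Fix such a pair and put $Z(w)=\ip{\psi(Av+z),Aw}$. Split $w=g+h$ as in \eqref{split}, so that $\|g\|_2^2$ and $\|h\|_1$ are at most $4\delta^2$. Always $|Z(h)|\le4\delta^2$. Let $G_i=\psi(S_v+z_i)S_g$. From $e^x\le1+x+2(\cosh x-1)$, $|G_i|\le|S_g|$ and \eqref{cosh}, we get $\log\E e^{G_i}\le\E G_i+32\delta^2$. Lemma \ref{chernoff} with $t=Cd\log M$ now gives $Z(w)\le\E Z(w)+C\delta^2\log M$ for all the pairs, with the stated probability.

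\emph{Bias.} For real $a,x$,
\[
|\psi(a+x)-\psi(a)-\psi(x)|\le6|\psi(a)\psi(x)| .
\]
Indeed, by symmetry let $|a|\ge|x|$. The left side is at most $3|\psi(x)|$, and it vanishes unless $|a|>1/2$. Put $a_{ij}=z_i+S_v-v(\xi_j)$, which is independent of $\xi_j$. As $w$ is centered, $\E[\psi(a_{ij})w(\xi_j)]=0$. Hence, by \eqref{first},
\begin{align*}
\E Z(w)-\ip{\psi(v),w}&=\frac1\nu\sum_{i,j}\E\Big[\big(\psi(a_{ij}+v(\xi_j))-\psi(a_{ij})-\psi(v(\xi_j))\big)w(\xi_j)\Big]\\
&\le6\big(\|z\|_1+4\sqrt M\delta\big)\|\psi(v)\|_2\|w\|_2 .
\end{align*}
Since $\|\psi(v)\|_2\le\sqrt{2M}\delta$, this is at most $C\delta^2$ when $\delta\le1/M$.
\end{proof}

\subsection{The medians}
\begin{lemma}\label{median}
The following holds on $\mathcal E$. Let $v$ be a difference of two centered elements of $\Fc$, with $\Phi(v)\le M\delta^2$. Suppose that in every bin fewer than a quarter of the rows have $|z_i|>\alpha/2$. Then
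\[
\|\phi(\med(Av+z))-\phi(v)\|_1\le C\delta^2 .
\]
\end{lemma}
\begin{proof}
Put $\chi=\med(Av+z)-v$ and $T=\{|\chi|>\alpha\}$. Since $\phi$ is $1$-Lipschitz and vanishes on $[-1,1]$,
\[
|\phi(v+\chi)-\phi(v)|\le\alpha\one\{|v|>1/2\}+|\chi|\one_T .
\]
The first term has integral at most $8\alpha\Phi(v)\le8\delta^2$. It remains to bound $\int_T|\chi|\,d\mu$.

Let $\omega\in T\cap\Omega_j$. At least half the rows of $B_\omega$ have $|(Av)_i+z_i-v(\omega)|\ge|\chi(\omega)|$. So there is a set $R_\omega\subset B_\omega$ with $|R_\omega|\ge|B_\omega|/4$ on which
\begin{equation}\label{witness}
|(Av)_i-v(\omega)|\ge|\chi(\omega)|-\alpha/2 .
\end{equation}
Summing over $R_\omega$ and using \eqref{l1} and \eqref{huber} gives $\alpha\mu(\omega)/8\le\|Av\|_1+\mu(\omega)|v(\omega)|\le CM\delta$. For small $\delta$, therefore,
\begin{equation}\label{smallbins}
\mu(\omega)\le\epsilon/24\qquad\text{for all }\omega\in T.
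\end{equation}

Put $g=\psi_\gamma(v)^\circ$ and $w=\phi_\gamma(v)$, so that $v=g+w^\circ$. By \eqref{huber}, $\|w\|_1\le M\delta^2/\gamma=\delta^2/\epsilon$. Also $\mu(\supp w)\le2M\delta^2/\gamma^2\le\epsilon/12$. Lemma \ref{overflow} applies to $g$, so $q=(|Ag|-\alpha/8)_+$ has $\|q\|_1\le C\delta^2$. The absolute values of the block means of $w$ sum to at most $\|w\|_1$. Hence, for $i\in B_\omega$,
\[
|(Av)_i-v(\omega)|\le|(Ag)_i|+2\gamma+\|w\|_1+\sum_{l\ne j}|w(x_{il})|\le\frac\alpha4+q_i+\sum_{l\ne j}|w(x_{il})| .
\]
Together with \eqref{witness} and $|\chi(\omega)|>\alpha$, this gives
\begin{equation}\label{charge}
\tfrac14|\chi(\omega)|\le q_i+\sum_{l\ne j}|w(x_{il})|\qquad\text{for }i\in R_\omega .
\end{equation}

Take any $T'\subset T$ with $\mu(T')\le\epsilon/12$, and put $a=\max\{|w|,\frac14|\chi|\one_{T'}\}$. We claim that for every row $i$,
\[
\sum_{\omega\in T':\ i\in R_\omega}\tfrac14|\chi(\omega)|\le q_i+2\ex_i(a).
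\]
To see this, let $j_0$ maximize $a(x_{ij})$. The term $\omega=x_{ij_0}$, if present, is at most $q_i+\ex_i(a)$ by \eqref{charge}. Every other term is at most $a(\omega)$, and these values sum to at most $\ex_i(a)$. Averaging over the rows and applying Lemma \ref{expand}, we find
\[
\frac1{16}\int_{T'}|\chi|\,d\mu\le\|q\|_1+2\epsilon\|w\|_1+\frac\epsilon2\int_{T'}|\chi|\,d\mu .
\]
As $\epsilon\le1/16$, it follows that $\int_{T'}|\chi|\,d\mu\le C\delta^2$. In particular $\mu(T')\le CM\delta^2<\epsilon/24$.

If $\mu(T)>\epsilon/12$, then by \eqref{smallbins} we could add bins one at a time to obtain $T'\subset T$ with $\epsilon/24\le\mu(T')\le\epsilon/12$. This has just been excluded. So $T'=T$ is allowed, and the lemma follows.
\end{proof}

\subsection{Contraction}
\begin{proposition}\label{contract}
There is an absolute constant $M\ge16$ such that the following holds when $\mu$ is balanced, $\nu\le e^N$, and $\delta$ and $(\log N)/m$ are small enough. Fix $z\in\R^\nu$. With probability at least $1-N^{-15}$, the event $\mathcal E$ holds and so does the following statement. Let $f,f_*\in\Fc$ be centered, and let $\lambda\in2^{\mathbb Z}$ satisfy
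\[
\lambda\ge32M\|z\|_1,\qquad\Phi((f_*-f)/\lambda)\le M\delta^2 .
\]
Then the update of $f$ in step 3, with residual $A(f_*-f)+z$ and threshold $\lambda$, gives a function $f^+$ with $\Phi((f_*-f^+)/\lambda)\le M\delta^2/4$.
\end{proposition}
\begin{proof}
We first cover all the scales $\lambda$. If $z\ne0$, apply Lemma \ref{quarter} with $v=0$ at level $16\|z\|_1$. It shows that $z/\lambda$ meets the hypothesis of Lemma \ref{median} for all admissible $\lambda$, with failure probability at most $N^{-20}$. For $z=0$ this is trivial.

Next apply Lemma \ref{gradient} to the zero vector, and to each admissible $z/\lambda$ with $\|z/\lambda\|_1\ge\delta^2$. There are at most $2+\log_2\nu\le e^d$ such vectors. If $\|z/\lambda\|_1<\delta^2$, then $r=\frac12(\psi(Av+z/\lambda)-\psi(Av))$ has $\|r\|_2^2\le\|r\|_1\le\delta^2$. So \eqref{grad} for $z/\lambda$ follows from the case of the zero vector and \eqref{dual}. All the failure probabilities, including that of $\mathcal E$, add up to less than $N^{-15}$.

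The update commutes with scaling, so we may now take $\lambda=1$. With $v=f_*-f=\psi(v)+\phi(v)$,
\[
u-f_*=\big[A^*\psi(Av+z)-\psi(v)\big]+\big[\phi(\med(Av+z))-\phi(v)\big].
\]
The first bracket is bounded by $2$. Write it as $u_0+\zeta$, with $u_0$ blockwise constant and $\zeta$ centered, so that $\|\zeta\|_\infty\le4$. Call the second bracket $h$. In the notation of Lemma \ref{proj}, \eqref{grad} gives $\rho\le C\delta\log M$, and Lemma \ref{median} gives $\|h\|_1\le C\delta^2$. Hence $\Phi(f_*-f^+)\le C\delta^2\log^2M$. Since $C$ does not depend on $M$, we can fix $M$ with $C\log^2M\le M/4$.
\end{proof}

\section{Proof of Theorem \ref{main}: conclusion}\label{app:main}
Fix $M$ as in Proposition \ref{contract} and put $K=64M$. From now on $C$ may depend on these absolute constants.

\medskip\noindent{\bf The two halves.} Under either scheme the columns $(x_{ij})_{i\le n}$ are independent, and each is exchangeable. Condition on the number of rows of each half in each bin. The two halves are then independent shuffled designs, with measures $\mu$ and $\mu'$. The counts are binomial or hypergeometric. By the Chernoff bound, which holds for both laws \cite{Hoe}, both measures are balanced outside an event of probability $4Ne^{-cn/b}$. Fix balanced counts. With a large constant in \eqref{samples}, both halves meet all the smallness conditions above. Put $\delta^2=d/|I_1|$.

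Define $F^j=\sqrt{b_j/n}\,\beta^j$ and $f_*=F^\circ$. Let $\bar z$ and $\bar z'$ be the restrictions of $z$ to $I_1$ and $I_2$, each minus its mean. Then $\bar y=Af_*+\bar z$. The numbers $\sigma=\|\bar z\|_1$ and $\sigma'=\|\bar z'\|_1$ are at most $6\|z\|_{\ell_1}/n$.

\medskip\noindent{\bf The iterations.} Work on the events of Proposition \ref{contract} and Lemma \ref{init}, applied with $\bar z$ and $f_*$. The latter gives $\|f_*\|_2^2\le8\tn y^2/|I_1|$. If $y=0$, then $\beta=0$ and the output is exact. Otherwise put $v_t=f_*-f_t$. We show by induction that
\begin{equation}\label{invariant}
\Phi(v_t/\lambda_{t-1})\le M\delta^2/4 .
\end{equation}
For $t=0$ the left side is at most $\|f_*\|_2^2/(2\lambda_{-1}^2)\le4\delta^2$. Suppose \eqref{invariant} holds for $t$. By \eqref{l1}, $\|Av_t\|_1\le C\delta\lambda_{t-1}\le\lambda_{t-1}/(8K)$. The residual $r=Av_t+\bar z$ thus satisfies $|K\|r\|_1-K\sigma|\le\lambda_{t-1}/8$, and the definition of $\lambda_t$ gives
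\[
K\sigma/2\le\lambda_t\le\max\{\lambda_{t-1}/2,\ 2K\sigma+\lambda_{t-1}/4\}\le\max\{\lambda_{t-1}/2,\ 4K\sigma\}.
\]
Also $\Phi(v_t/\lambda_t)\le M\delta^2$, because $\lambda_t\ge\lambda_{t-1}/2$. Proposition \ref{contract} now yields \eqref{invariant} for $t+1$. Iterating the bound on $\lambda_t$ gives
\begin{equation}\label{lastlambda}
\lambda_{\tau-1}\le2^{1-\tau}\tn y/\sqrt d+4K\sigma .
\end{equation}

\medskip\noindent{\bf The last step.} Condition on the first half. Let $v'$ be $v_\tau$ centered with respect to $\mu'$, so that $r'=A'v'+\bar z'$. There is one dependence to account for: $v_\tau$ and $\lambda_{\tau-1}$ depend on the second half through the dyadic number $\lambda_{-1}$. We show that this number can take only a few values.

Put $R=\tn\beta+\tn z$. Each block of $\Xb$ has operator norm at most $\sqrt{3/2}$, so $\tn y\le C\sqrt s\,R$ and $\tn z\le\tn y+C\sqrt s\tn\beta$. Since the blocks of $\beta$ sum to zero and $\mu$ is balanced, $\tn\beta^2\le2n\|f_*\|_2^2\le C\tn y^2$. Hence $\tn y\ge cR/\sqrt s$. So $\lambda_{-1}$ lies in a fixed set of at most $C\log(2s)$ values.

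For each of these values, run step 3 on the first half starting from it, and keep the value if \eqref{invariant} holds at $t=\tau$. The actual value is kept. For each kept value, $v'$ and $\lambda_{\tau-1}$ are fixed. Since $\mu'\le3\mu$,
\begin{equation}\label{second}
\Phi'(v'/\lambda)\le12\,\Phi(v_\tau/\lambda)\le3M\delta^2\qquad\text{for all }\lambda\ge\lambda_{\tau-1}.
\end{equation}
Put $\lambda_*=\max\{\lambda_{\tau-1},K\sigma'/2\}$. Apply Lemma \ref{quarter} on the second half to $v'/\lambda_*$ and $\bar z'/\lambda_*$ at level $1/2$. A union bound over the kept values shows that
\[
\|\med'r'-v'\|_\infty\le\lambda_*/2
\]
for the actual run, outside an event of probability $C\log(2s)Ne^{-cn/b}\le N^{-20}$. On the event of Lemma \ref{upper} for the second half, \eqref{l1} and \eqref{second} give $\|A'v'\|_1\le\lambda_{\tau-1}/K$. It follows that
\begin{equation}\label{lambdaprime}
\lambda_*\le\lambda'\le\lambda_{\tau-1}+K\sigma' .
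\end{equation}

Put $w=v'-\phi_{\lambda'}(\med'r')$. Where $|v'|\le\lambda'/2$ we have $w=v'$, and everywhere $|w|\le3\lambda'/2$. Hence $w^2\le18\lambda'^2H(v'/\lambda')$. By \eqref{second}, the vector $\tilde w$ with blocks $\sqrt{n/b_j}\,w^j$ satisfies
\[
\tn{\tilde w}^2\le2n\int w^2\,d\mu'\le Cd\lambda'^2 .
\]
The vector projected in step 5 differs from $\beta-\tilde w$ by a blockwise constant. Such a constant is orthogonal to $\Cc$ and does not affect the projection. Since $\beta\in\Cc$, we conclude that $\tn{\hat\beta-\beta}\le2\tn{\tilde w}\le C\sqrt d\,\lambda'$. Now \eqref{lastlambda} and \eqref{lambdaprime} give \eqref{error}. The failure probabilities sum to at most $N^{-10}$. \qed

\section{Proof of Theorem \ref{lower}}
Put $m=n/b$, $k'=\lfloor k/2\rfloor$ and $W=sk'm$.

\medskip\noindent{\bf A packing.} By the Gilbert--Varshamov bound, for $q\ge2$ there are at least $\max\{2,q^{cl}\}$ words of length $l$ over $q$ letters with mutual Hamming distances at least $l/4$. We use such codes to build $0/1$ vectors in $\R^N$ with $k'$ ones in each of exactly $s$ blocks, in two ways.
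\begin{itemize}
\item Fix $s$ blocks, and in each of them $k'$ disjoint groups of $\lfloor b/k'\rfloor\ge2$ bins. A word of length $sk'$ selects one bin from each group.
\item If $p\ge2s$, fix $s$ disjoint groups of $\lfloor p/s\rfloor$ features. A word of length $s$ selects one feature from each group, and its first $k'$ bins are set to one.
\end{itemize}
The larger family $\Uc$ has $|\Uc|\ge\max\{2,e^{cd}\}$. (If $p<2s$, the second term of $d$ is at least $d/3$.) For $U\in\Uc$ put $\beta_U=\sqrt m\,U^\circ\in\Cc$. Since $k'\le b/2$, in both constructions distinct $U,U'$ satisfy $\tn{\beta_U-\beta_{U'}}^2\ge W/4$. Also $\E\tn{\Xb\beta_U}^2=\tn{\beta_U}^2\le W$. Finally, $\Xb\beta_U=AU-(sk'/b)\one$, where $AU$ has nonnegative integer entries with sum $W$.

\medskip\noindent{\bf Testing.} Draw the $z_i$ i.i.d.\ with $\E z_i^2=\sigma^2$, independently of $X$. Let $P_U$ be the law of $(X,y)$ under $\beta_U$. With probability at least $9/10$, $\tn{\hat\beta-\beta_U}^2\le20n\sigma^2\eta^2$. If this bound is less than $W/16$, the estimator identifies $U$ with probability at least $9/10$. For any law $Q$, Fano's inequality then gives
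\[
\frac1{|\Uc|}\sum_U{\rm KL}(P_U\|Q)\ge0.9\log|\Uc|-0.33\ge0.4\log|\Uc|>c_1d
\]
with an absolute $c_1>0$. Consequently $\eta^2\ge W/(320n\sigma^2)$ whenever some $Q$ has ${\rm KL}(P_U\|Q)\le c_1d$ for all $U$.

Put $x=c_1d/W\ge c_1bL/n$. First take centered Gaussian noise with $\sigma^2=1/(2x)$, and let $Q$ be the law of $(X,z)$. Then ${\rm KL}(P_U\|Q)\le Wx=c_1d$, so $\eta^2\ge cd/n$. This proves the theorem if $x\le1$.

If $x>1$, take geometric noise, $\Pro(z_i=l)=(1-e^{-x})e^{-lx}$ for $l\ge0$. It has $\sigma^2\le4e^{-x}$. Let $Q$ be the law of $(X,z-(sk'/b)\one)$. The likelihood ratio equals $e^{xW}$ on the support of $P_U$, so ${\rm KL}(P_U\|Q)=c_1d$. Hence $\eta^2\ge c(d/n)e^x/x\ge c(d/n)e^{x/2}$. \qed

\section{Proof of Theorem \ref{rbr}}
\subsection{Convergence}
The $n$ rows form a shuffled design in which $\mu$ is uniform on each block. If $f^j=\sqrt{b_j/n}\,v^j$, then $\Xb v=Af$ and $\tn v=\sqrt n\|f\|_2$. Put $\kappa=b/\log b$ and fix a centered $f$ with $\|f\|_2=1$.

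Let $\sigma_j^2=\E f(\xi_j)^2$. If $\sigma_j>0$, then $f(\xi_j)^2/\sigma_j^2$ lies in $[0,b]$ and has mean one. By convexity,
\[
\E e^{f(\xi_j)^2/(\kappa\sigma_j^2)}\le1+(b-1)/b\le2 .
\]
So $S_f$ has squared subgaussian norm at most $C\kappa$ \cite[Proposition 2.6.1]{Ver}, and $Y=S_f^2-\sum_jf(\xi_j)^2$ has subexponential norm at most $C\kappa$. Moreover $\E Y=0$ and $\E Y^2=2\sum_{j\ne l}\sigma_j^2\sigma_l^2\le2$. For $|\theta|\le c/\kappa$, the Cauchy--Schwarz inequality gives (compare \cite{JLPY})
\[
\E e^{\theta Y}\le1+\theta^2\E\big[Y^2e^{|\theta Y|}\big]\le1+\theta^2(\E Y^2)^{1/2}\big(\E Y^2e^{2|\theta Y|}\big)^{1/2}\le1+C\kappa\theta^2 .
\]
Because the bin sizes are exact, $n^{-1}\sum_iY(x_i)=\|Af\|_2^2-1$. Apply Lemma \ref{chernoff} with $t=Cd$ to $G_i=\pm\sqrt{d/(\kappa n)}\,Y$ and, if $z\ne0$, to $G_i=\pm\sqrt{d/\kappa}\,z_iS_f/\tn z$. Take a union bound over $\frac14$-nets of the unit spheres of the subspaces $V$ of $\Dc$. With probability at least $1-N^{-10}$, for all $V$,
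\[
\|\Pc_V(I-\Xb^\top\Xb)\Pc_V\|\le C\sqrt{\kappa d/n},\qquad\tn{\Pc_V\Xb^\top z}\le C\sqrt{\kappa d/n}\,\tn z .
\]

The rest is the usual argument for hard thresholding \cite{BD}. Let $u$ be the argument of $\Pc_\Cc$ in \eqref{pgd}, and choose $V$ containing $\beta$, $\beta_t$ and $\beta_{t+1}$. Expanding $\tn{u-\beta_{t+1}}^2\le\tn{u-\beta}^2$ gives
\[
\tn{\beta_{t+1}-\beta}\le2\tn{\Pc_V(u-\beta)}\le\tfrac12\sqrt{n_0/n}\,\big(\tn{\beta_t-\beta}+\tn z\big),
\]
if the constant in $n_0$ is large. Iterating proves (a).

\subsection{Divergence}
Put $m=n/b$ and $l=\lceil14m/s\rceil$, and let $z$ be the indicator of the first $l$ rows. If $l=1$, these rows share a bin in every feature. Otherwise $l-1<m/2$ and $l-1<\log(p/2s)/\log2b$. They then share a bin in a given feature with probability
\[
\prod_{i=1}^{l-1}\frac{m-i}{n-i}\ge(2b)^{-(l-1)}\ge\frac{2s}p .
\]
So with probability at least $1-e^{-s/4}$ they share a bin in at least $s$ features. Let $w\in\Cc$ be the centered indicator of $s$ such bins.

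Put $g=\Xb^\top z$, $G=I-\Xb^\top\Xb$ and $a_t=\tn{\beta_t}$. Since $\Cc$ is a union of subspaces,
\[
a_{t+1}^2=\beta_{t+1}^\top(G\beta_t+g),\qquad a_{t+1}\tn v\ge|v^\top(G\beta_t+g)|\quad\text{for all }v\in\Cc .
\]
With $t=0$ and $v=w$ we get $a_1^2\ge sl^2(1-1/b)/m\ge7\tn z^2$. Since $a_1^2=z^\top\Xb\beta_1$, this implies $\tn{\Xb\beta_1}^2\ge7a_1^2$. With $t=1$ and $v=\beta_1$ we then get $a_2\ge5a_1$. For $t\ge2$, take $v=\beta_{t-1}$ and use the symmetry of $G$:
\[
a_{t+1}a_{t-1}\ge a_t^2-\beta_t^\top g+\beta_{t-1}^\top g\ge a_t^2-a_1a_t-a_1a_{t-1}.
\]
Thus $a_{t+1}/a_t\ge a_t/a_{t-1}-a_1/a_{t-1}-a_1/a_t$. As long as the ratios are at least $2$, the subtracted terms sum to at most $\sum_{t\ge2}(2^{2-t}+2^{1-t})=3$. The first ratio is at least $5$, so by induction all are at least $2$. Since $a_1\ge2\tn z$, this proves (b). \qed

\section{Proof of Proposition \ref{nore}}
Put $l=\lfloor(s-1)/m\rfloor$. Condition on feature $1$, let $B$ be the set of rows in its first bin, and put $u_1=\one_B-\one/b\in\R^n$. Assign to the rows $i\in B$ disjoint sets $J_i$ of $l$ other features. For $j\in J_i$, let $u_j$ be the indicator of the bin of feature $j$ that contains row $i$, minus $\one/b$.

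These vectors are independent and $\tn{u_j}^2\le m$. By symmetry, $\E u_j=\rho(\one_{\{i\}}-\one/n)$ with $\rho=(1-1/b)/(1-1/n)\ge1/2$. Therefore
\[
u=u_1-\frac1{\rho l}\sum_{i\in B}\sum_{j\in J_i}u_j
\]
has mean zero, and $\E\tn u^2\le4m^2/l$. It is a combination of centered single-bin indicators from $1+ml\le s$ features, and each block of $\Xb$ has orthonormal columns. So $u=\Xb v$ for some $v\in\Cc$ with $\tn v^2\ge\tn{u_1}^2\ge m/2$. \qed

\end{document}
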